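# The Least Value of Label Feedback in In-Context Regression with Bounded Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Gaussian regression with one noiseless label, $m$ unlabelled references and a coefficient prior coordinated with the unknown input covariance. Li and Li separate the price $V_m$ of not knowing the covariance from the further cost $N_m$ of predicting linearly in the label. For a Haar-distributed spike they show that $N_m>0$. We ask how small $N_m$ can be at a given price. In every dimension $d\ge2$, every prior on covariances between $I$ and $\kappa I$ with $V_m>0$ satisfies $N_m\ge V_m^2e^{-C\Phi(V_m)}$, where
$$\Phi(v)=\frac Hv\log\Big(e+\frac1{H+mv}\Big),\qquad H=(\kappa^{1/4}-\kappa^{-1/4})^2 .$$
Conversely, whenever $0<v\le c\,d^{-2}\min\{H,1/(m+1)\}$, some rotation-invariant prior in this class has $V_m\ge v$ and $N_m\le v^2e^{-c\Phi(v)}$. The constants are universal. At strong contrast the exponent has order $\sqrt\kappa/v$, attained by a truncated, reweighted hyperboloid law. At weak contrast $\lambda=\kappa-1$, with at least order $\lambda^{-2}$ references, a price of order $\lambda^2$ forces a feedback cost of order $\lambda^4$.

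**Keywords:** Bayesian prediction, unknown geometry, label feedback, stability of linearity, hyperboloid distribution, moment matching

**MSC 2020:** 62C10; 62J05; 62E10.

## 1 Introduction

When the input covariance is uncertain, a label carries information about that covariance as well as about the regression task. A predictor that is linear in the label discards the first kind of information. Li and Li (2026) prove that this is strictly costly when the covariance has a Haar-distributed spike of known size. They also compute the fourth-order weak-contrast limit of the cost at fixed dimension. Their strictness proof gives no finite-sample lower bound, and both results concern one family of priors.

Some restriction on the prior is needed. Under a Wishart prior on the precision, the geometry is uncertain but the Bayes predictor is exactly linear in the label. We retain only an upper and a lower bound on the covariance, as in the bounded-spike setting of Li and Li, and ask how much feedback cost a given geometry price then forces.

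**A limit for every bounded prior.** Theorem 2 bounds $N_m$ from below in terms of $V_m$, the contrast and the reference count. It assumes no symmetry or density, and its constant does not depend on dimension. The proof shows that negligible feedback forces the posterior mean precision to become steadily more eccentric as the data are stretched in one direction. Bounded contrast stops this growth.

**Priors that attain the limit.** Theorem 3 matches the exponent up to a universal factor when the price is at most $c\,d^{-2}\min\{H,1/(m+1)\}$. Hence no bound of the form $N_m\ge cV_m^p$ holds over the whole class, at any fixed contrast. The examples come from a hyperboloid law at strong contrast and from matching Wishart moments at weak contrast.

**Position within statistical methodology.** Exact linearity of Bayes rules is a classical subject (Diaconis and Ylvisaker 1979; Eaton 1986; Akyol et al. 2012). Shah et al. (2014) show that an inverse Wishart prior on a kernel leaves the predictive mean linear. Independence and regression properties characterize Wishart laws and their relatives on Lorentz cones (Geiger and Heckerman 2002; Letac and Wesołowski 2008, 2011). The closest quantitative analogue we know is due to Calmon et al. (2018): in scalar Gaussian noise, near-optimality of linear estimation makes the prior close to Gaussian at an inverse-logarithmic rate.

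Our examples use the hyperboloid distribution (Barndorff-Nielsen 1978; Jensen 1981) and the established technique of moment matching (Cai and Low 2011; Diakonikolas et al. 2017). The experiment, the risk decomposition and the role of the cubic label term are from Li and Li. We know of no earlier explicit finite-sample lower bound on $N_m$.

Section 2 fixes the model, Sections 3–5 state the results, and Sections 6–7 discuss their scope. The appendices contain the main proofs.

## 2 Problem setup

Fix $d\ge2$ and $m\ge0$. The precision matrix $A\succ0$ has prior $\mu$. Given $A$, the vectors $X,q,Z_1,\dots,Z_m\sim N(0,A^{-1})$ and $w\sim N(0,A/d)$ are independent. The label is $y=X^Tw$ and the target is $Y_*=q^Tw$. Put $W=(X,q,Z)$ and $O=(W,y)$, and let $\tau$ be the law of $A$ given $W$. Define
$$g_A=y\frac{q^TAX}{X^TAX},\qquad \bar g=\mathbb E[g_A\mid O],\qquad f=y\frac{q^T(\mathbb E_\tau A)X}{X^T(\mathbb E_\tau A)X},$$
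$$V_m=\mathbb E(g_A-\bar g)^2,\qquad N_m=\mathbb E(\bar g-f)^2 .$$
Gaussian conditioning shows that $g_A$ is the oracle predictor and $\bar g$ the Bayes predictor. Since $\mathbb E[(g_A-f)y\mid W]=0$, the rule $f$ is the best predictor of the form $y\beta(W)$, and its excess over the Bayes risk is $N_m$. Given $A$, the variable $g_A$ is a product of independent $N(0,1/d)$ and $N(0,1)$ variables. Multiplying $A$ by a constant changes neither $V_m$ nor $N_m$.

For $\kappa>1$, let $\mathcal P_\kappa$ be the set of priors supported on $\kappa^{-1}I\preceq A\preceq I$. It contains the Haar prior with spike $\lambda=\kappa-1$. Put
$$\alpha=1-\frac1\kappa,\qquad H=\frac{(\sqrt\kappa-1)^2}{\sqrt\kappa},\qquad \Phi(v)=\frac Hv\log\Big(e+\frac1{H+mv}\Big).$$
Then
$$\tfrac12\alpha\sqrt\kappa\le\sqrt\kappa-1\le\alpha\sqrt\kappa,\qquad \tfrac14\alpha^2\sqrt\kappa\le H\le\alpha^2\sqrt\kappa. \tag{1}$$
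The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\langle A,S\rangle=\operatorname{tr}(AS)$ and $A_{xz}=x^TAz$, and $\mathcal W_d(n,\Sigma)$ is the Wishart law with mean $n\Sigma$.

### 2.1 The prediction coefficient

Let $x=X/\|X\|$, let $q_\perp$ be the component of $q$ orthogonal to $x$, and put $z=q_\perp/\|q_\perp\|$. Set
$$b=\frac{\mathbb E_\tau A_{xz}}{\mathbb E_\tau A_{xx}},\qquad J=\mathbb E_\tau\frac{(A_{xz}-bA_{xx})^2}{A_{xx}},\qquad u=\frac{dy^2}{\|X\|^2},\qquad \psi=A_{xx}^{-3/2}e^{u(1-1/A_{xx})/2}.$$
Given $(A,W)$ we have $u\sim A_{xx}\chi_1^2$, and the label likelihood is proportional to $A_{xx}\psi$. With $u$ held fixed inside $\mathbb E_\tau$,
$$g_A-f=\frac{y\|q_\perp\|}{\|X\|}\Big(\frac{A_{xz}}{A_{xx}}-b\Big),\qquad 
\bar g-f=\frac{y\|q_\perp\|}{\|X\|}\Big(\frac{\mathbb E_\tau A_{xz}\psi}{\mathbb E_\tau A_{xx}\psi}-b\Big). \tag{2}$$
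The first identity and orthogonality give
$$V_m+N_m=\mathbb E\big[\|q_\perp\|^2J/d\big]. \tag{3}$$

**Proposition 1 (Elementary bounds)** *If $\mu\in\mathcal P_\kappa$, then $J\le\kappa\alpha^2$ and $V_m\le\min\{1/d,\,4\alpha^2,\,3/(m+d)\}$. For any prior with $\|A-I\|_{\rm op}\le\alpha\le1/2$ almost surely,*
$$|\bar g-f|\le C\alpha^2(1+u)\sqrt{u/d}\,\|q\|,\qquad N_m\le C\alpha^4. \tag{4}$$

*Proof* The number $b$ minimizes the expression defining $J$. Replacing it by zero gives $J\le\kappa\alpha^2$, so $V_m\le\kappa^2\alpha^2$ by (3). Also $V_m\le\mathbb Eg_A^2=1/d$. Using these for $\kappa\le2$ and $\kappa>2$ respectively gives $V_m\le4\alpha^2$.

For $m\le2d$ we have $1/d\le3/(m+d)$. For $m>2d$ use the predictor $g_{\hat A}$ with $\hat A=(\sum Z_iZ_i^T)^{-1}$, whose error may be computed at $A=I$ by equivariance. There $-\hat A_{xz}/\hat A_{xx}$ is a least-squares coefficient in a null regression on $d-1$ Gaussian covariates, with variance $1/(m-d)$. Thus $V_m\le1/(m-d)\le3/(m+d)$.

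The second bracket in (2) is the change in the mean of $A_{xz}/A_{xx}=O(\alpha)$ when the law proportional to $A_{xx}\tau$ is reweighted by $\psi$. The resulting total variation change is at most the oscillation of $\log\psi$, which is at most $C\alpha(1+u)$. This proves (4). $\square$

## 3 A finite-sample limit on label-linear prediction

**Theorem 2 (Uniform feedback lower bound)** *There is a universal $C$ such that, for all $d\ge2$, $m\ge0$, $\kappa>1$ and $\mu\in\mathcal P_\kappa$ with $V_m>0$,*
$$N_m\ge V_m^2\exp\{-C\Phi(V_m)\}.$$

The condition $V_m>0$ excludes only priors supported on multiples of one matrix. Indeed, the posterior is equivalent to the prior. So $V_m=0$ forces $Ax$ and $A'x$ to be parallel for all $x$ and all $A,A'$ in the support.

Appendix A reduces the problem to the plane spanned by $X$ and $q$. The posterior then belongs to an exponential family with a $2\times2$ parameter $S$ and mean $M(S)$. If feedback vanished, the eccentricity $\det M/M_{xx}^2$ would grow linearly along $S+txx^T$, at a speed fixed by the posterior uncertainty at $S$. This eccentricity cannot exceed $\kappa$. Appendix B makes the conflict quantitative and bounds the likelihood of the data that reveal it.

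## 4 Sharpness

**Theorem 3 (Extremal priors)** *There is a universal $c>0$ such that, for all $d\ge2$, $m\ge0$, $\kappa>1$ and*
$$0<v\le c\,d^{-2}\min\{H,1/(m+1)\}, \tag{5}$$
*some rotation-invariant $\mu\in\mathcal P_\kappa$ has $V_m\ge v$ and $N_m\le v^2\exp\{-c\Phi(v)\}$.*

Appendices C and D give the constructions. By Proposition 1 and (1), every prior in $\mathcal P_\kappa$ has $V_m\le16\min\{H,1/(m+1)\}$. Thus (5) covers the feasible prices up to a factor $Cd^2$. Define the least feedback cost by
$$\mathcal N(v)=\inf\{N_m:\ \mu\in\mathcal P_\kappa,\ V_m\ge v\}.$$

**Corollary 4 (The least feedback cost)** *Under (5),*
$$c\,\Phi(v)\le\log\frac{v^2}{\mathcal N(v)}\le C\,\Phi(v).$$
*If also $\kappa\ge2$, then $e^{-C\sqrt\kappa/v}\le\mathcal N(v)\le e^{-c\sqrt\kappa/v}$.*

*Proof* The function $v^2e^{-C\Phi(v)}$ increases with $v$, so Theorems 2 and 3 give the first claim. For $\kappa\ge2$, $\Phi(v)$ is comparable to $\sqrt\kappa/v$, which dominates $\log(1/v)$. $\square$

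## 5 Weak-identification transition

Li and Li find $V_m$ of order $\lambda^2$ and $N_m$ of order $\lambda^4$ for the Haar spike, at fixed dimension, when $m\lambda^2$ has a positive finite limit. The passage from the first order to the second holds for every prior, but it needs the references.

**Corollary 5 (When the fourth order is forced)** *Let $\kappa=1+\lambda$ with $0<\lambda\le1/2$, and let $a,\rho>0$.*

1. *If $m\lambda^2\ge\rho$, every $\mu\in\mathcal P_\kappa$ with $V_m\ge a\lambda^2$ satisfies*
$$a^2\Big(e+\frac1{a\rho}\Big)^{-C/a}\lambda^4\le N_m\le C\lambda^4 .$$
2. *If $m=0$ and $a\le cd^{-2}$, then $\lambda^{C/a}\le\mathcal N(a\lambda^2)\le\lambda^{c/a}$.*

*Proof* Here $H$ is comparable to $\lambda^2$. Part 1 follows from Theorem 2 and (4). In part 2, $\Phi(a\lambda^2)$ is comparable to $a^{-1}\log(1/\lambda)$. Apply Corollary 4 and use $\lambda^{1/a}\le a$ to absorb the prefactor. $\square$

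Without references, a second-order price can therefore coexist with a feedback cost of arbitrarily high order.

## 6 Connection to in-context learning

Any learned predictor of the form $y\beta(W)$ has risk at least $N_m$ above the Bayes risk. An example is an attention layer whose weights ignore the label and whose values are proportional to it. Theorem 2 gives such a predictor a positive error floor under every pretraining prior in $\mathcal P_\kappa$ with $V_m>0$. Theorem 3 shows that the floor can be exponentially small in $1/V_m$. A small measured gain from nonlinear label processing is consequently weak evidence that the geometry has been learned.

## 7 Discussion and limitations

**Worst-case and specific priors.** Theorem 2, combined with the lower bound on $V_m$ in Theorem 5 of Li and Li, makes their strictness result quantitative. We do not claim that this is sharp for the Haar spike. Sharpness is over $\mathcal P_\kappa$. The extremal priors may depend on $d,m,\kappa,v$, and their spectra are not fixed.

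**Scope of the conclusions.** The exponent is determined up to a constant factor and only in the range (5). The lower bound holds at all positive prices but may be improvable outside that range. The experiment has one noiseless label and a coordinated coefficient prior.

## Appendix A Planar reduction and the feedback defect

### A.1 Two Wishart estimates

If $G\sim\mathcal W_d(n,I)$ and $0\le t\le1/8$, then
$$\mathbb E\,e^{t\|G-nI\|_F}\le5^{d^2}e^{8nt^2}. \tag{A1}$$
To see this, bound the norm by twice the maximum of $\langle U,G-nI\rangle$ over a $1/2$-net of the unit Frobenius sphere with at most $5^{d^2}$ points. Diagonalize $U$ and use $\log\mathbb Ee^{s(\chi_1^2-1)}\le2s^2$ for $|s|\le1/4$.

If $G\sim\mathcal W_2(n,I)$ with $n\ge2$, then $\det G$ is a product of independent $\chi_n^2$ and $\chi_{n-1}^2$ variables. Hence
$$\mathbb E(\det G/n^2)^{-3/7}\le C. \tag{A2}$$

### A.2 Conditioning on the context plane

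Let $\mu\in\mathcal P_\kappa$. Let $E=\operatorname{span}(X,q)$, with an orthonormal basis chosen measurably from $E$. Let $B$ be the $2\times2$ compression of $A$ to $E$, so $\kappa^{-1}I\preceq B\preceq I$.

By the linear Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.1), the density of $(X,q)$ on $E^2$ given $(A,E)$ is proportional to
$$|\det(X,q)|^{d-2}e^{-(X^TBX+q^TBq)/2}.$$
Thus $G=XX^T+qq^T\sim\mathcal W_2(d,B^{-1})$ conditionally, and $(X,q)$ is $G^{1/2}$ times an independent Haar element of $O(2)$.

We use either of two conditionings.

* For any $m$, take $\mathcal G=\sigma(E,Z)$, $G'=0$ and $n=d$.
* For $m>d-2$, regress the $E$-components of the references on their $E^\perp$-components by least squares. Let $\mathcal G$ be generated by $E$, the regressors and the fitted values. Let $G'$ be the residual cross-product matrix and put $n=m+2$. The regression noise has covariance $B^{-1}$, so given $(A,\mathcal G)$ the matrix $G'$ is $\mathcal W_2(m-d+2,B^{-1})$ and independent of $(X,q)$.

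Put $S=(G+G')/2$. In both cases $2S\sim\mathcal W_2(n,B^{-1})$ given $(A,\mathcal G)$, and $(\mathcal G,S)$ determines the sufficient statistic $XX^T+qq^T+\sum Z_iZ_i^T$. The law of $B$ given $W$ is therefore $e^{-\langle B,S\rangle}\nu(dB)/L(S)$, where
$$\nu(dB)=(\det B)^{n/2}\Pr(dB\mid\mathcal G),\qquad L(S)=\int e^{-\langle B,S\rangle}\nu(dB).$$

### A.3 The defect

Fix $\mathcal G$. For any symmetric $S$, write $\mathbb E_S$ for expectation under this tilted law, and put $M=\mathbb E_SB$ and $\Delta=\det M$. For an orthonormal pair $x,z$ in $E$, define $b=M_{xz}/M_{xx}$ and $J$ as in Section 2.1. Let $\partial_{xx}$ and $\partial_{xz}$ differentiate in $S$ along $xx^T$ and $(xz^T+zx^T)/2$. Differentiation under the integral gives
$$\delta:=\partial_{xx}b=-\frac{\mathbb E_S[(B_{xz}-bB_{xx})B_{xx}]}{M_{xx}},\qquad 
Q:=\frac{\mathbb E_S(B_{xz}-bB_{xx})^2}{M_{xx}}=-\partial_{xz}b+b\delta. \tag{A3}$$
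We call $\delta=\delta(S,x)$ the *defect*. Its absolute value does not depend on the sign of $z$. Since the derivatives commute,
$$\partial_{xx}Q=-\partial_{xz}\delta+\delta^2+b\,\partial_{xx}\delta. \tag{A4}$$
With $B'$ an independent copy of $B$,
$$M_{xx}^2\delta=-\tfrac12\mathbb E_S\big[(B_{xx}-B'_{xx})(B'_{xx}B_{xz}-B_{xx}B'_{xz})\big]. \tag{A5}$$
The product inside is at most $2\alpha^2$ in absolute value, so $\delta_*(S):=\max_x|\delta(S,x)|\le\kappa^2\alpha^2$.

Finally put $S_t=S+txx^T$ and $a_t=\log\{L(S)/L(S_t)\}$, so that $a_t'=M_{xx}(S_t)$. A subscript $t$ will denote evaluation at $S_t$. Writing $1/B_{xx}=\int_0^\infty e^{-tB_{xx}}dt$ gives
$$J(S,x)=\int_0^\infty e^{-a_t}\,\mathbb E_{S_t}(B_{xz}-b_0B_{xx})^2\,dt. \tag{A6}$$

**Lemma 6 (Feedback controls the defect)** *At the observed $S$, $\mathbb E\delta_*(S)\le\alpha^2\zeta$, where $\zeta=C\kappa^C(N_m/\alpha^4)^{1/8}$.*

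*Proof* Take $x=X/\|X\|$. By (2), (A3) and Gaussian moments,
$$\big|\mathbb E[(\bar g-f)y^3\mid W]\big|=\big|\mathbb E[(g_A-f)y^3\mid W]\big|=3d^{-2}\|q_\perp\|\|X\|^3M_{xx}|\delta|.$$
Also $\mathbb E[y^6\mid W]\le15\|X\|^6/d^3$. Cauchy–Schwarz yields $N_m\ge c\kappa^{-2}\mathbb E[\|q_\perp\|^2\delta^2/d]$.

Let $g_-\le g_+$ be the eigenvalues of $G$. Then $\|q_\perp\|^2=z^TGz\ge g_-$. Given $(\mathcal G,G,G')$, the angle of $x$ has density at least $(2\pi)^{-1}\sqrt{g_-/g_+}$. By (A5), $M_{xx}^2\delta$ is a trigonometric polynomial of degree at most six in this angle. So $\delta_*^2$ is at most $C\kappa^4$ times the angular average of $\delta^2$, and
$$\mathbb E[\gamma\delta_*^2]\le C\kappa^6N_m,\qquad \gamma=\frac{g_-^{3/2}}{d\,g_+^{1/2}}\ge\frac{(\det G/d^2)^{3/2}}{(\operatorname{tr}G/d)^2}.$$
The matrix $G$ has the eigenvalues of the Gram matrix of $(X,q)$, which lies between $G_0$ and $\kappa G_0$ for some $G_0\sim\mathcal W_2(d,I)$. By (A2) and Cauchy–Schwarz, $\mathbb E\gamma^{-1/7}\le C\kappa$. Hölder's inequality gives
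$$\mathbb E\delta_*^{1/4}\le(\mathbb E\gamma\delta_*^2)^{1/8}(\mathbb E\gamma^{-1/7})^{7/8},$$
and $\delta_*\le\kappa^2\alpha^2$ finishes the proof. $\square$

## Appendix B Proof of the lower bound

### B.1 A small defect forces small uncertainty

For $k\ge1$ put
$$\theta=\frac{\alpha^2}k,\qquad T=\frac{3(\sqrt\kappa-1)}\theta,\qquad\epsilon=\frac{\theta}{100\kappa^4k}.$$
By (1), $k\sqrt\kappa\le T\le3k\sqrt\kappa/\alpha$. Let
$$\Gamma(S)=\{S+U:\ U\succeq0,\ L(S+U)\ge e^{-T}L(S)\}.$$
Since $B\succeq I/\kappa$, every such $U$ satisfies
$$\operatorname{tr}U\le\kappa T\le3\kappa^{3/2}k/\alpha. \tag{B1}$$
Call $S$ *quiet* if $|\delta|\le\epsilon$ and $\|\nabla_S\delta\|_F\le\alpha\epsilon$ throughout $\Gamma(S)$, for every unit $x$.

**Lemma 7 (Bounded eccentricity)** *If $S$ is quiet, then $J(S,x)\le C_1\theta\,\Delta/M_{xx}$ for every unit $x$, with $C_1$ universal.*

*Proof* *1. Approximate isotropy.* At a point of $\Gamma(S)$, express $B$ in the $M$-orthonormal frame formed by $x/\sqrt{M_{xx}}$ and $(z-bx)\sqrt{M_{xx}/\Delta}$. Its matrix is
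$$\begin{pmatrix}1+s+p_1&p_2\\p_2&1+s-p_1\end{pmatrix}$$
with centred $s,p_1,p_2$. By (A3),
$$\omega(x):=\mathbb Ep_2^2=QM_{xx}/\Delta,\qquad |\mathbb E(s+p_1)p_2|=|\delta|/\sqrt\Delta\le\eta:=\kappa\epsilon.$$
Varying $x$ fixes $s$ and rotates $(p_1,p_2)$ through every angle. Comparing opposite rotations gives $|\mathbb Esp_2|\le\eta$ and $|\mathbb Ep_1p_2|\le\eta$ in every frame. Hence $|\mathbb Esp_1|\le\eta$, and the eigenvalues of the covariance of $(p_1,p_2)$ differ by at most $2\eta$. In particular $\mathbb Ep_1^2\ge\omega-2\eta$, and $\omega$ varies with $x$ by at most $2\eta$.

*2. Approximate conservation.* Fix $x$ and define $t_*$ by $a_{t_*}=T$. For $0\le t\le t_*$ we have $S_t\in\Gamma(S)$. Since $|b|\le\kappa\alpha$, (A4) gives $|Q_t'|\le3\kappa\alpha\epsilon$, and $|b_t'|\le\epsilon$ by definition. With (B1),
$$|Q_t-Q_0|\le\frac{\theta}{10\kappa},\qquad(b_t-b_0)^2\le\frac\theta\kappa\qquad(0\le t\le t_*). \tag{B2}$$

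*3. Growth.* Let $x$ be an eigenvector for the smaller eigenvalue of $M(S)$, and let $\lambda_+$ be the larger eigenvalue. Suppose that $\omega(x)>\theta$ at $S$. Then $Q_0=\omega\lambda_+>\theta/\kappa$. The function $h=\Delta/M_{xx}^2$ satisfies $h_0\ge1$ and $h_t\le\kappa$. For $t\le t_*$,
$$(\log\Delta)'=-2M_{xx}\mathbb E[s(s+p_1)]\le2\eta M_{xx},\qquad(\log M_{xx})'=-M_{xx}\mathbb E(s+p_1)^2 .$$
Using $\Delta/M_{xx}\le1$, Step 1 and (B2), we obtain
$$h'=\frac{2\Delta}{M_{xx}}\mathbb E[p_1(s+p_1)]\ge2Q_t-6\eta\ge Q_0 .$$
So $1+Q_0t\le h_t\le\kappa$. Also $\eta T\le0.03$, so $\Delta_t\le e^{2\eta T}\lambda_+^2\le2\lambda_+^2$. Since $a_t'=\sqrt{\Delta_t/h_t}$,
$$T\le\int_0^{t_*}\frac{\sqrt2\,\lambda_+}{\sqrt{1+Q_0t}}\,dt\le\frac{2\sqrt2\,\lambda_+(\sqrt\kappa-1)}{Q_0}<\frac{3(\sqrt\kappa-1)}\theta=T.$$
This is a contradiction. By Step 1, $\omega\le\theta+2\eta\le2\theta$ at $S$ in every direction.

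*4. Return to $J$.* Let $x$ be arbitrary. For $t\le t_*$, the expectation in (A6) is at most $2a_t'\{Q_t+(b_t-b_0)^2\}$, because $B_{xx}^2\le B_{xx}$. The range $t>t_*$ contributes at most
$$(2\kappa\alpha)^2\kappa e^{-T}\le4\kappa^3k\theta e^{-k\sqrt\kappa}\le C\theta/\kappa.$$
Thus $J\le2Q_0+C\theta/\kappa$. Now use $Q_0\le2\theta\Delta/M_{xx}$ and $\Delta/M_{xx}\ge1/\kappa$. $\square$

At the observed data $\|q_\perp\|^2\Delta/M_{xx}\le q^TMq$, and $\mathbb E\,q^TMq=d$. When $S$ is not quiet, use $J\le\kappa\alpha^2$ and $\mathbb E\|q\|^4\le4\kappa^2d^2$. Then (3) gives
$$V_m\le C_1\theta+2\kappa^2k\theta\,\Pr(S\text{ is not quiet})^{1/2}.$$
From now on take $\theta=V_m/(C_1+4)$. Proposition 1 ensures $k\ge1$, and
$$\Pr(S\text{ is not quiet})\ge4p_0,\qquad p_0=\kappa^{-4}k^{-2}. \tag{B3}$$
Since $\alpha^4\ge V_m^2/16$ and $\Phi(V_m)\ge1/16$, it suffices to prove $N_m\ge\alpha^4e^{-C\Phi(V_m)}$. Write $\mathcal K=\{U:0\preceq U\preceq I\}$, a fixed three-dimensional convex body.

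### B.2 Strong contrast

Let $\kappa\ge2$ and use the conditioning with $n=d$. Here $k\ge d$, because $\alpha\ge1/2$ and $V_m\le1/d$. Put $\Lambda=\kappa k$.

Given $\mathcal G$, the density of $S$ with respect to $(\det S)^{-1/2}dS$ is $p(S)\propto(\det S)^{(n-2)/2}L(S)$. That reference measure gives mass $CR^2$ to $\{S\succ0:\operatorname{tr}S\le R\}$, and $\mathbb E\operatorname{tr}S\le\Lambda$. So the event $\{\operatorname{tr}S\le R,\ p(S)\ge R^{-3}\}$ fails with probability at most $(\Lambda+C)/R$. This is at most $p_0$ for a suitable $R=\Lambda^C$.

By (B3), with probability at least $3p_0$ this event holds and $S$ is not quiet. There are then $S'\in\Gamma(S)$ and $x$ with $|\delta(S',x)|+\|\nabla\delta(S',x)\|_F\ge\epsilon/2$. By (A5), the second derivatives of $\delta$ are bounded by $C\kappa^4$. Taylor's formula and equivalence of norms on affine functions show that, for $r\le1$, the average of $|\delta|$ over $S'+r\mathcal K$ is at least $cr\epsilon-C\kappa^4r^2$. Taking $r$ to be a small multiple of $\epsilon/\kappa^4$ gives
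$$\int_{S'+\mathcal K}\delta_*\ge\Lambda^{-C}.$$

On $S'+\mathcal K$ we have $p\ge R^{-3}e^{-T-2}$, and the trace is at most $\Lambda^C$ by (B1). The Lebesgue density is thus at least $\Lambda^{-C}e^{-T}$ there. Hence $\mathbb E[\delta_*\mid\mathcal G]\ge\Lambda^{-C}e^{-T}$ with probability at least $3p_0$. Lemma 6 yields
$$N_m/\alpha^4\ge\Lambda^{-C}e^{-8T}\ge e^{-Ck\sqrt\kappa}.$$
By (1), $k\sqrt\kappa\le CH/V_m\le C\Phi(V_m)$, as required.

### B.3 Weak contrast

Let $\kappa<2$ and use the conditioning with $n=\max\{d,m+2\}$. We control the defect on a small set and extrapolate to $\Gamma(S)$. Put
$$r=\sqrt{nk}+k,\qquad\vartheta=\min\{1,\alpha r/k\}.$$
Then $\vartheta^2\ge\min\{1,n\theta+\alpha^2\}\ge c\min\{1,H+mV_m\}$.

*1. Translations.* By (A1) with $t=\min\{1/8,\sqrt{k/n}\}$ and by (A2), the event
$$\mathcal E=\{2S\preceq(n+C_2r)B^{-1},\ \det S\ge n^2e^{-C_2k}\}$$
has probability at least $1-p_0$ for a large universal $C_2$. Let $p_B(S)\propto(\det S)^{(n-3)/2}e^{-\langle B,S\rangle}$ be the density of $S$ given $(A,\mathcal G)$. On $\mathcal E$, every $U\in r\mathcal K$ satisfies $2(S+U)\preceq(n+Cr)B^{-1}$. Concavity of $\log\det$ gives
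$$\log\frac{p_B(S+U)}{p_B(S)}\ge\Big\langle\frac{n-2}2(S+U)^{-1}-B,\,U\Big\rangle-\frac12\log\frac{\det(S+U)}{\det S}\ge-\frac{Cr^2}{n+r}-Ck.$$
Since $r^2\le2k(n+r)$, it follows that $\mathbb E[1_{\mathcal E}\,\delta_*(S+U)]\le e^{Ck}\alpha^2\zeta$.

Average over $U\in(k\vartheta/\alpha)\mathcal K\subseteq r\mathcal K$ and apply Markov's inequality at probability $p_0$. By (B3), there is a realization of $(\mathcal G,S)$ that is not quiet and satisfies
$$\operatorname*{avg}_{U\in\vartheta\mathcal K}\delta_*(S+kU/\alpha)\le e^{Ck}\alpha^2\zeta. \tag{B4}$$
Fix it, together with a direction $x$ in which quietness fails.

*2. An entire function.* Define
$$D(U)=\mathbb E_S\big[B_{xx}e^{k\langle I-B,U\rangle/\alpha}\big],\qquad F(U)=\alpha^{-2}D(U)^2\,\delta(S+kU/\alpha,x).$$
By (A5), $F(U)=\int e^{k\langle P,U\rangle}\varsigma(dP)$ for a signed measure $\varsigma$ of total variation at most one, supported on $0\preceq P\preceq2I$.

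On $9\mathcal K$ we have $1/2\le D\le e^{18k}$ and $\|\nabla\log D\|_F\le2k$. By (B1), $\Gamma(S)\subseteq S+(9k/\alpha)\mathcal K$. Write $|||F|||=\sup_{9\mathcal K}(|F|+\|\nabla F\|_F)$. On $\Gamma(S)$ we then have $|\delta|\le4\alpha^2|||F|||$ and $\|\nabla\delta\|_F\le16\alpha^3|||F|||$. Failure of quietness and (B4) give
$$|||F|||\ge ck^{-2},\qquad\operatorname*{avg}_{\vartheta\mathcal K}|F|\le e^{Ck}\zeta.$$

*3. Extrapolation.* Let $F_j$ be the Taylor polynomial of $F$ at zero, of degree $j\ge k$. The exponential series gives
$$\sup_{\vartheta\mathcal K}|F-F_j|\le e^{Ck}(C\vartheta k/j)^j,\qquad|||F-F_j|||\le e^{Ck}(Ck/j)^j.$$
The coefficients of a polynomial of degree $j$ in three variables are at most $C^j$ times its mean absolute value on $\mathcal K$. This follows by expanding it in products of Legendre polynomials on a fixed cube inside $\mathcal K$. Applying this to $F_j(\vartheta\,\cdot)$ gives $|||F_j|||\le(C/\vartheta)^j\operatorname{avg}_{\vartheta\mathcal K}|F_j|$. Therefore
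$$ck^{-2}\le e^{Ck}\big\{(C/\vartheta)^j\zeta+(Ck/j)^j\big\}.$$
Take $j=\lceil C_3k\rceil$, with $C_3$ so large that the last term contributes at most half the left side. Then $\zeta\ge(\vartheta/C)^{Ck}$, and so $N_m/\alpha^4\ge(\vartheta/C)^{Ck}$ after enlarging $C$. Since $k\le CH/V_m$, this is at least $e^{-C\Phi(V_m)}$. Theorem 2 follows. $\square$

## Appendix C The hyperboloid construction

This appendix proves Theorem 3 for $\kappa\ge\kappa_0$, where $\kappa_0\in(1,2)$ is the universal constant fixed in Appendix D.

**Lemma 8 (Truncation)** *Suppose $N_m(\mu)=0$. Let $\mu'$ be $\mu$ conditioned on a set $\mathcal A$ with $\mu(\mathcal A^c)=\varepsilon\le1/2$. Then $N_m(\mu')\le3\sqrt\varepsilon$ and $V_m(\mu')\ge V_m(\mu)-9\sqrt\varepsilon$.*

*Proof* Primes refer to $\mu'$. With $p=\Pr(A\in\mathcal A\mid O)$ we have $p(\bar g'-\bar g)=\operatorname{Cov}(g_A,1_{\mathcal A}\mid O)$. Hence $p(\bar g'-\bar g)^2\le(1-p)\mathbb E[g_A^2\mid O]$. Since $\mathbb Eg_A^4\le9/4$, Cauchy–Schwarz gives $\mathbb E'(\bar g'-\bar g)^2\le3\sqrt\varepsilon$. This bounds $N_m(\mu')$, because $\bar g$ is linear in the label. Moreover
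$$V_m(\mu')=\mathbb E'(g_A-\bar g)^2-\mathbb E'(\bar g'-\bar g)^2.$$
The first term is at least $V_m(\mu)-6\sqrt\varepsilon$, since $\mathbb E(g_A-\bar g)^4\le36$. $\square$

**The prior.** For $r\ge0$ and traceless symmetric $\Omega$ with $\|\Omega\|_F=1$, put
$$A=(\cosh r)I+\sqrt{d/(d-1)}\,(\sinh r)\,\Omega.$$
Since $\|\Omega\|_{\rm op}\le\sqrt{(d-1)/d}$, the spectrum of $A$ lies in $[e^{-r},e^r]$. These matrices form a hyperboloid of dimension $D=d(d+1)/2-1$. Its Lorentz-invariant measure is $\sigma=\sinh^{D-1}r\,dr\,d\Omega$, with $d\Omega$ the uniform probability. For a parameter $n\ge Cd^2(m+1)$, let
$$\mu(dA)\propto(\det A)^{-(m+2)/2}e^{-n(\cosh r-1)}\sigma(dA).$$

**Tail bound.** Put $r_1=\frac12\log\kappa_0$ and let $r_0\ge r_1$. Use $|\log\det A|\le dr$ and $\sinh r\le e^r$. The unnormalized mass of $\{r>r_0\}$ is at most $e^{-n(\cosh r_0-1)/2}$. That of $\{r_1/8\le r\le r_1/4\}$ is at least $e^{-Cd^2(m+1)-n(\cosh r_1-1)/16}$. Thus, when $n/\{d^2(m+1)\}$ is large,
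$$\mu(r>r_0)\le e^{-n(\cosh r_0-1)/4}. \tag{C1}$$

**Zero feedback.** The determinant in $\mu$ cancels that of the input likelihood. So $\tau\propto e^{-\langle A,\Theta\rangle}\sigma$, where
$$\Theta=\frac ndI+\frac12\Big(XX^T+qq^T+\sum Z_iZ_i^T\Big).$$
Let $\Theta_0$ be the traceless part of $\Theta$. By Lorentz invariance, $\hat\sigma(\Theta)=\int e^{-\langle A,\Theta\rangle}d\sigma$ depends only on
$$(\operatorname{tr}\Theta)^2-\frac d{d-1}\|\Theta_0\|_F^2=\frac d{d-1}\big\{(\operatorname{tr}\Theta)^2-\operatorname{tr}\Theta^2\big\}.$$
Replacing $\Theta$ by $\Theta+\xi\xi^T$ adds $2\xi^T\{(\operatorname{tr}\Theta)I-\Theta\}\xi$ to the braces, because the quartic terms cancel. The characteristic function of $w$ given $W$ is $\hat\sigma(\Theta+\xi\xi^T/(2d))/\hat\sigma(\Theta)$, so it is a function of a positive definite quadratic form in $\xi$. Thus $w$ is conditionally a linear image of a spherically symmetric vector. Reflection symmetry makes $\mathbb E[q^Tw\mid W,X^Tw]$ linear in $X^Tw$, and $N_m(\mu)=0$.

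**Geometry price.** Differentiating $\hat\sigma$ shows that $\mathbb E_\tau A$ is proportional to $(\operatorname{tr}\Theta)I-\Theta$. Hence $b=-\Theta_{xz}/(\operatorname{tr}\Theta-\Theta_{xx})$, which is constant along $\Theta+txx^T$. Identities (A3) and (A6) use only differentiation under the integral and Tonelli's theorem, so they apply here. They give
$$\delta=0,\qquad J=Q=\frac1{2(\operatorname{tr}\Theta-\Theta_{xx})}.$$
Given any $A$ with $r\le1$, we have $\mathbb E\operatorname{tr}\Theta\le2n$ and $\mathbb E\|q_\perp\|\ge c\sqrt d$. By (C1), $\mu(r\le1)\ge1/2$. Equation (3) and Cauchy–Schwarz now give $V_m(\mu)\ge c_1/n$.

**Completion.** Take $n=c_1/(2v)$, which is large enough by (5). Condition on $r\le\frac12\log\kappa$ and multiply $A$ by $\kappa^{-1/2}$. The resulting prior is rotation invariant and lies in $\mathcal P_\kappa$. Since $\cosh(\frac12\log\kappa)-1=H/2$, (C1) and Lemma 8 give
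$$V_m\ge2v-9e^{-nH/16}\ge v,\qquad N_m\le3e^{-nH/16}\le v^2e^{-nH/32}.$$
Here we used that $H$ is bounded below and $v$ is small. For $\kappa\ge\kappa_0$ we have $\Phi(v)\le CH/v$, which proves this case. $\square$

## Appendix D The moment-matching construction

Let $\kappa<\kappa_0$. With $c_2$ the universal constant obtained in Step 4, put
$$n=\lfloor c_2/v\rfloor,\quad j=\lfloor n\alpha^2/1600\rfloor,\quad s=\sqrt{j/n},\quad m'=m+2,\quad\vartheta^2=s^2+m'/n,\quad\varrho=s/\sqrt\vartheta.$$
Choosing $\kappa_0$ close to one and the constant in (5) small makes $\vartheta$ as small as the steps below require, and ensures $j\ge10d^2$. We also have
$$s\le\alpha/40\le Cs,\qquad\varrho\le\sqrt\vartheta,\qquad m'\varrho^2\le\vartheta j,\qquad j\log(1/\vartheta)\ge c\Phi(v). \tag{D1}$$
The last inequality follows from $j\ge cH/v$ and $\vartheta^2\le C(H+mv)$.

**1. The prior.** Let $\mu$ be the law under which $nA\sim\mathcal W_d(n,I)$, and put $P=A-I$. By (A1) with $t=s$,
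$$\mathbb E_\mu e^{j\|P\|_F/s}\le e^{10j}. \tag{D2}$$
So the ball $\mathcal A=\{\|P\|_F\le20s\}$ has $\mu(\mathcal A^c)\le e^{-10j}$.

A polynomial $p$ of degree at most $j$ in $A$ has degree at most $2j$ in independent Gaussians. Hypercontractivity gives $\|p\|_4\le3^j\|p\|_2$ (Janson 1997, Theorem 5.10), and Hölder's inequality then gives $\|p\|_2\le9^j\|p\|_1$. Hence
$$\mathbb E_\mu|p|1_{\mathcal A^c}\le9^je^{-5j}\,\mathbb E_\mu|p|\le\tfrac12\mathbb E_\mu|p|.$$
Every such $p$ that is nonnegative on $\mathcal A$ therefore has $\mathbb E_\mu p\ge0$. By separation, the vector of moments of $\mu$ up to degree $j$ lies in the compact convex hull of the corresponding vectors of points of $\mathcal A$. So some probability $\mu'$ on $\mathcal A$ has these moments.

Averaging over rotations makes $\mu'$ invariant and preserves the moments. Since $20s\le\alpha/2$, a rescaling of $\mu'$ lies in $\mathcal P_\kappa$. Primes below refer to $\mu'$ before rescaling.

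**2. Typical data.** Put $\Xi=XX^T+qq^T+\sum Z_iZ_i^T-m'I$ and
$$\mathcal E=\{\|\Xi\|_F\le j/\varrho,\ u\le j/\sqrt\vartheta\}.$$
Under $\mu'$ we have $\|\Xi\|_F\le2\|G-m'I\|_F+40m's$ for some $G\sim\mathcal W_d(m',I)$, and $40m's\le j/(2\varrho)$ by (D1). Apply (A1) with $t=\varrho/(8\sqrt\vartheta)$, and note that $u$ is dominated by $2\chi_1^2$. This gives
$${\Pr}'(\mathcal E^c)\le e^{3j-j/(32\sqrt\vartheta)}+2e^{-j/(4\sqrt\vartheta)}\le\vartheta^j. \tag{D3}$$

**3. Transfer of posterior integrals.** Fix data in $\mathcal E$. The likelihood ratio $\ell$ of $W$ against $A=I$ satisfies
$$\log\ell=\tfrac12m'\{\log\det(I+P)-\operatorname{tr}P\}-\tfrac12\langle P,\Xi\rangle.$$
Write $[\phi]=\int\phi\ell\,d\mu$ and $[\phi]'=\int\phi\ell\,d\mu'$. Put $\gamma=\sqrt\vartheta/\varrho\ge1$ and consider
$$\phi_0=1,\quad\phi_1=A_{xx},\quad\phi_2=A_{xz}/\varrho,\quad\phi_3=\gamma(\psi-1)\phi_1,\quad\phi_4=\gamma(\psi-1)\phi_2,\quad\phi_5=(A_{xz}-b'A_{xx})^2/\varrho^2,$$
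where $|b'|\le40s\le\varrho$. We claim that
$$\big|[\phi_i]-[\phi_i]'\big|\le(C\vartheta)^{j/2}\qquad(0\le i\le5). \tag{D4}$$

Let $t=\|P\|_F/\varrho$. For complex symmetric $P$ with $\|P\|_F\le1/2$ we have $|\log\psi|\le Cjt/\gamma$, so $\gamma|\psi-1|\le e^{Cjt}$. For complex $P$ with $t\le1$, (D1) gives $|\log\ell|\le j$. Each $\phi_i\ell$ is therefore holomorphic and bounded by $e^{Cj}$ on the ball $t\le1$.

For every real $A\succ0$ we have $\ell\le e^{jt/2}$. If $\|P\|_F>1/2$, then $\gamma\le2t$ and $\psi\le A_{xx}^{-3/2}e^{jt}$. Thus $|\phi_i\ell|\le e^{Cj(1+t)}(1+A_{xx}^{-3/2})$ for all real $A\succ0$.

By Cauchy's estimates, the homogeneous Taylor term of degree $l$ of $\phi_i\ell$ is at most $e^{Cj}t^l$. Sum the tail of the series when $t\le1/2$. When $t>1/2$, bound the function and its Taylor polynomial separately. In both cases the remainder after degree $j$ is at most
$$t^je^{Cj(1+t)}(1+A_{xx}^{-3/2})\le(C\vartheta)^{j/2}e^{j\|P\|_F/(2s)}(1+A_{xx}^{-3/2}).$$
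The inequality uses $t=\sqrt\vartheta\,\|P\|_F/s$ and the smallness of $\vartheta$. By Cauchy–Schwarz, (D2) and $\mathbb E_\mu A_{xx}^{-3}\le C$, the right side has $\mu$-mean at most $(C\vartheta)^{j/2}$. The same bound holds pointwise on $\mathcal A$. The Taylor polynomials have equal means under $\mu$ and $\mu'$, which proves (D4).

The bounds on the complex ball also show that $|[\phi_i]'|\le e^{Cj}$, and that $[1]'$, $[A_{xx}]'$ and $[A_{xx}\psi]'$ are at least $e^{-Cj}$.

**4. The two risks.** For either prior, the second bracket in (2) equals
$$\frac\varrho\gamma\cdot\frac{[\phi_4][\phi_1]-[\phi_2][\phi_3]}{[A_{xx}\psi][A_{xx}]},\qquad\text{where }\frac\varrho\gamma=s^2\vartheta^{-3/2}.$$
Under $\mu$ the posterior $\tau$ is $\mathcal W_d(n+m',\Theta^{-1})$ with $\Theta=(n+m')I+\Xi$. For a Wishart matrix, $\mathbb E[A_{xz}\mid A_{xx}]$ is proportional to $A_{xx}$, so the numerator vanishes. By (D4), the bracket under $\mu'$ is at most $s^2\vartheta^{j/4}$ in absolute value on $\mathcal E$. On $\mathcal E^c$ use (4), (D3) and Cauchy–Schwarz. Together these give
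$$N_m'\le Cs^4\vartheta^{j/2}=Cj^2n^{-2}\vartheta^{j/2}. \tag{D5}$$

On $\mathcal E$ we have $\|\Theta\|_{\rm op}\le3n$. Since $\|z-b'x\|\ge1$, the Wishart variance formula gives
$$\varrho^2[\phi_5]/[1]\ge\operatorname{Var}_\tau\{x^TA(z-b'x)\}\ge(n+m')\|\Theta\|_{\rm op}^{-2}\ge1/(9n).$$
By (D4), passing to $\mu'$ changes the left side by at most $\varrho^2(C\vartheta)^{j/2}\le1/(18n)$. As $A_{xx}\le2$ on $\mathcal A$, it follows that $J'\ge1/(36n)$ on $\mathcal E$. Also $\mathbb E'[\|q_\perp\|^21_{\mathcal E}]\ge cd$ by (D3).

Equations (3) and (D5) now give $V_m'\ge c_2/n\ge v$ for a universal $c_2$. Finally, (D5) and (D1) give $N_m'\le v^2\vartheta^{j/4}\le v^2e^{-c\Phi(v)}$. This completes the proof of Theorem 3. $\square$
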